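\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,times}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Sp}{\mathbb{S}}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\PN}{PN}

\begin{document}

\title{Sharp Local Bounds for Partial Newton Algorithms\\
in $M$-Estimation of Multivariate Scatter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partial Newton algorithm of D\"umbgen, Nordhausen and Schuhmacher computes $M$-estimators of scatter in dimension $q$ by Newton steps that are diagonal in an eigenbasis of the gradient. We determine what such a step can guarantee near the solution. Let $r$ be the local contraction factor of the fixed-point algorithm with optimal rescaling. For \emph{every} sample, the one-step factor of the partial Newton algorithm, in the worst case over optimally scaled starting points, lies between $r/(2-r)-4/q$ and $r/(2-r)$. Exact minimization over the same search set does not change this. In each dimension $q\ge3$ we give samples on which a factor arbitrarily close to $r/(2-r)$ persists in all iterations, for an open set of starting points. Finally, for Tyler's estimator we construct weighted samples in high dimension on which neither further eigenbases and Hessian products within a step, nor extrapolation with bounded coefficients, can beat the Chebyshev bound. The extrapolated fixed-point algorithm already attains that bound locally.
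\end{abstract}

\section{Introduction}
\label{sec:intro}

$M$-estimators of multivariate scatter have to be computed iteratively. The classical method is the fixed-point algorithm (FP), see Tyler~\cite{Tyler} and Kent and Tyler~\cite{KT}. Newton's method needs fewer iterations, but in dimension $q$ each of them involves about $q^2/2$ unknowns. D\"umbgen, Nordhausen and Schuhmacher~\cite{DNS} proposed a compromise, the partial Newton algorithm (PN). It finds an eigenbasis of the current gradient and performs a Newton step among the matrices which are diagonal in that basis. They proved that PN converges, showed that for elliptical distributions its search set contains the solution, and reported large gains in simulations. D\"umbgen and Tyler~\cite{DT} extended the method to other geodesically convex functions. We are not aware of any result on its rate of convergence.

The search space of PN contains the gradient. Hence, near the solution, PN inherits the bound of Kantorovich~\cite{Kant} for steepest descent: if FP with optimal rescaling contracts the error by the factor $r$, then PN contracts it by $r/(2-r)$ or better. Since $r/(2-r)>r^2$, this is less than two fixed-point steps achieve, and one would expect a $q$-dimensional search to guarantee much more. We show that it does not. Up to an error of $4/q$, the number $r/(2-r)$ is the worst-case one-step factor of PN for each individual sample. We then show by examples that this factor can persist forever. Two natural ways of strengthening PN turn out to have the same local worst case as methods which use no eigenvectors at all.

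For steepest descent and conjugate gradients on a quadratic function, the sharpness of the classical bounds is well understood, see Akaike~\cite{Akaike} and Greenbaum~\cite{Green}, and we use their extremal configurations. Two things have to be added. The additional directions of PN, which depend nonlinearly on the gradient, must be shown to be useless. Moreover, the Hessian must come from a sample. The known lower bounds for geodesically convex optimization, such as those of Criscitiello and Boumal~\cite{CB}, use functions built for that purpose. Rates for FP and its variants were studied by Arslan et al.~\cite{ACK} and Franks and Moitra~\cite{FM}. Algorithms of a different type, such as the one of Jambulapati et al.~\cite{JLT}, are not subject to our bounds.

Section~\ref{sec:setting} describes the setting and the algorithms. Section~\ref{sec:every} treats arbitrary samples, and Section~\ref{sec:zigzag} contains the examples with permanently slow convergence. Section~\ref{sec:barrier} deals with larger search spaces and extrapolation. All proofs are in Section~\ref{sec:proofs}.

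\paragraph{Some notation.}
We write $I$ for the identity matrix, $\langle A,A'\rangle=\tr(A^\top A')$ and $\|A\|=\langle A,A\rangle^{1/2}$. The space of symmetric $q\times q$ matrices with trace zero is $\WW_o$, and $q\ge2$. For a positive semidefinite operator $H$ on a space of matrices, $\|A\|_H:=\langle A,HA\rangle^{1/2}$. A \emph{sample} is a probability distribution $Q$ on $\R^q$ with finite support. Thus weights are allowed, as in the pseudo-code of \cite{DNS}.

\section{The target functional and the algorithms}
\label{sec:setting}

\subsection{The two settings}

The estimator minimizes
\[
 L(\Sigma):=\int\bigl[\rho(x^\top\Sigma^{-1}x)-\rho(x^\top x)\bigr]\,Q(dx)+\log\det\Sigma
\]
over positive definite matrices $\Sigma$. We always assume one of the two settings of \cite{DNS}.

\medskip\noindent
\textbf{Setting 0.} Here $\rho(s)=q\log s$, $Q(\{0\})=0$, and $Q(\VV)<\dim(\VV)/q$ for all subspaces with $0<\dim\VV<q$. We put $\WW:=\WW_o$.

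\medskip\noindent
\textbf{Setting 1.} Here $\rho\in C^2[0,\infty)$ with $\rho'>0\ge\rho''$, and $\psi(s):=s\rho'(s)$ satisfies $\psi'>0$ and $q<\psi(\infty)<\infty$. Further, $Q(\VV)<1-(q-\dim\VV)/\psi(\infty)$ whenever $\dim\VV<q$. We let $\WW$ be the space of all symmetric matrices.

\medskip
Setting~0 covers Tyler's estimator, its symmetrized version, and the Cauchy estimator of location and scatter in dimension $q-1$. The main example for Setting~1 is $\rho_\nu(s):=(\nu+q)\log(\nu+s)$ with $\nu>0$. The case $\nu=0$ is Setting~0.

For nonsingular $B$ let $Q_B$ be the image of $Q$ under $x\mapsto B^{-1}x$, and put
\begin{align*}
 \Psi_B&:=\int\rho'(\|x\|^2)\,xx^\top Q_B(dx),\qquad G_B:=I-\Psi_B,\\
 H_BA&:=\tfrac12(\Psi_BA+A\Psi_B)+\int\rho''(\|x\|^2)\,(x^\top Ax)\,xx^\top Q_B(dx).
\end{align*}
We use the following facts from \cite{DPS} and \cite[Sections 2 and 3]{DNS}. The function $A\mapsto L(B\exp(A)B^\top)$ on $\WW$ is convex along lines through $0$. At $0$ it has gradient $G_B$ and Hessian $H_B$, and $H_B$ is positive definite on $\WW$. A matrix $BB^\top$ minimizes $L$ if and only if $G_B=0$. The minimizer exists and is unique, in Setting~0 up to a scalar factor.

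\subsection{Algorithms FP and PN}

Let $\Sigma=BB^\top$ be the current candidate. Algorithm FP replaces it with $\FP(\Sigma):=B\Psi_BB^\top$. Algorithm PN chooses an orthogonal matrix $U$ of eigenvectors of $G_B$ and minimizes the quadratic model
\begin{equation}\label{eq:model}
 D\ \mapsto\ \langle G_B,D\rangle+\tfrac12\langle D,H_BD\rangle
\end{equation}
over
\[
 \DD_U:=\{U\diag(a)U^\top:a\in\R^q\}\cap\WW .
\]
With the minimizer $D$, it moves to $\PN(\Sigma):=B\exp(D)B^\top$ if this decreases $L$ by at least $-\langle G_B,D\rangle/4$. Otherwise $\PN(\Sigma):=\FP(\Sigma)$. We call $\{B\exp(D)B^\top:D\in\DD_U\}$ the \emph{search set}. If $G_B$ has multiple eigenvalues, any choice of $U$ is permitted.

\subsection{Contraction factors}

Both algorithms are linearly equivariant. Unless stated otherwise, we therefore assume that $I$ minimizes $L$, and we write $H:=H_I$. Then $\Psi_I=I$, so the eigenvalues of $H$ on $\WW$ lie in $(0,1]$. We measure the error by
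\[
 e(\Sigma):=\bigl(L(\Sigma)-\min L\bigr)^{1/2}.
\]

In Setting~1, Algorithm FP may be slow merely because it adjusts the scale of $\Sigma$ slowly. A one-dimensional minimization cures this, so we separate this effect from the rest. Call $\Sigma=BB^\top$ \emph{scaled} if $t=1$ minimizes $L(t\Sigma)$, that is, if $\tr G_B=0$. Define an operator $H_o$ on $\WW_o$ by
\[
 \|A\|_{H_o}:=\min_{t\in\R}\|A+tI\|_H .
\]
In Setting~0 every candidate is scaled, and $H_o=H$. Let $0<\lambda\le\Lambda\le1$ be the extreme eigenvalues of $H_o$, and put
\[
 r=r(Q):=1-\lambda,\qquad
 \gamma_o:=\frac{\Lambda-\lambda}{\Lambda+\lambda}\ \le\ \frac r{2-r}.
\]
On scaled candidates, a step of FP followed by optimal rescaling has linearization $1-H_o$, so its local contraction factor is $r$. The number $\gamma_o$ is Kantorovich's factor. It belongs to steepest descent with optimal stepsize and rescaling, which searches only in $\spn(I,G_B)$. The quantity to be studied is
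\[
 \gamma=\gamma(Q):=\limsup_{\Sigma\to I}\frac{e(\PN(\Sigma))}{e(\Sigma)} .
\]
The limit superior is taken over scaled $\Sigma$ with $e(\Sigma)>0$ and over all choices of $U$.

\section{The contraction factor for an arbitrary sample}
\label{sec:every}

\begin{Theorem}\label{thm:every}
Let $c=2$ in Setting~0 and $c=4$ in Setting~1. For every sample,
\begin{equation}\label{eq:main}
 \max\Bigl\{\frac{1-c/q}{\lambda},\ \Bigl(\frac\Lambda\lambda\Bigr)^{1/4}\Bigr\}
 \ \le\ \frac{1+\gamma}{1-\gamma}\ \le\ \frac\Lambda\lambda .
\end{equation}
In particular,
\[
 \frac r{2-r}-\frac cq\ \le\ \gamma\ \le\ \frac r{2-r}
 \qquad\text{and}\qquad
 \frac{\gamma_o}4\ \le\ \gamma\ \le\ \gamma_o .
\]
The value of $\gamma$ remains the same if $\PN(\Sigma)$ is replaced with a minimizer of $L$ over the search set, or if only candidates whose gradient has distinct eigenvalues are considered.
\end{Theorem}

Thus the gain $\gamma_o-\gamma$ from searching in $q$ directions instead of two tends to zero as $q$ grows, uniformly over all samples. For ill-conditioned samples, where $r$ is close to one, \eqref{eq:main} gives the more informative bound
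\[
 1-\gamma\ \le\ \frac{2q}{q-c}\,(1-r)\qquad\text{if }q>c .
\]

The proof rests on a simple observation. If $V$ is symmetric and orthogonal, then $A-VAV$ has zero diagonal in a suitable eigenbasis of $A+VAV$. We take for $A$ the slowest eigenvector of $H_o$, and for $V$ the reflection in a random subspace of about half the dimension. Then $VAV$ is on average a fast direction, whatever the sample. A gradient which mixes $A$ and $VAV$ has an eigenbasis that cannot separate them.

Lemma~9 of \cite{DNS} says that for an elliptical distribution the search set contains the minimizer. Theorem~\ref{thm:every} shows how much of this remains true for samples.

\begin{Corollary}\label{cor:ell}
Consider Setting~0.

\noindent
(a) We have $\gamma=0$ if and only if the directions $x/\|x\|$ of the standardized sample have the same fourth moments as the uniform distribution on the sphere.

\noindent
(b) Let $q$ be fixed. Let $Q_n$ be the empirical distribution of $n$ independent observations from an elliptical distribution with center $0$, nonsingular scatter matrix and no atom at $0$. Then both $\sqrt n\,\gamma(Q_n)$ and its reciprocal are bounded in probability as $n\to\infty$.
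\end{Corollary}

So PN is fast on large elliptical samples, in agreement with the simulations in \cite{DNS}. But its factor has the same order as that of steepest descent, and no other choice of a point in the search set improves this order.

\section{Examples with permanently slow convergence}
\label{sec:zigzag}

Theorem~\ref{thm:every} concerns a single step, and a slow step might be followed by fast ones. We do not know whether every sample admits a trajectory which stays slow. The following samples do.

Let $q\ge3$ and $0\le w_o<w\le1/(2q)$. Put $w_{12}=w_{21}:=w_o$, and $w_{ij}:=w$ for all other $i\ne j$. With the standard basis $b_1,\dots,b_q$ of $\R^q$, let $Q$ have
\begin{equation}\label{eq:example}
 \begin{aligned}
 &\text{mass }\ \Bigl(1-2\sum_{j\ne i}w_{ij}\Bigr)\big/q &&\text{at }\ \sqrt q\,b_i,\\
 &\text{mass }\ 2w_{ij}/q &&\text{at each of }\ \sqrt{q/2}\,(b_i\pm b_j),\quad i<j .
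 \end{aligned}
\end{equation}
For rational $w$ and $w_o$ this is an ordinary empirical distribution.

\begin{Theorem}\label{thm:zigzag}
Let $\rho=\rho_\nu$ with $\nu\ge0$, and put $\beta:=q/(q+\nu)$. The sample \eqref{eq:example} has minimizer $I$, and
\[
 r=\beta\bigl(1-(q-2)w-2w_o\bigr),\qquad\Lambda=1-2\beta w_o .
\]
For each $\varepsilon>0$ there is an open set of starting points $\Sigma_0$, with $I$ in its closure, such that the iterates of Algorithm PN satisfy
\[
 \Bigl|\frac{e(\Sigma_{k+1})}{e(\Sigma_k)}-\gamma_o\Bigr|\ \le\ \varepsilon
 \qquad\text{for all }k\ge0 ,
\]
however the eigenvectors are chosen. If $w_o=0$, then $\gamma_o=r/(2-r)$.
\end{Theorem}

For $\nu=0$ and $w_o=0$, every $r\in[1/2+1/q,1)$ occurs. For $\nu>0$, $w_o=0$ and $w\to0$, the factor $\gamma_o$ tends to $q/(q+2\nu)$, while FP has the factor $q/(q+\nu)$ even without rescaling.

\begin{Remark}
The default starting point of \cite{DNS} is $\int xx^\top Q(dx)$, and it offers no protection. Let $\nu=0$ and $w_o>0$. The matrices $xx^\top$ with $x$ in the support of $Q$ span all symmetric matrices, and $I$ is a combination of them with positive coefficients. By changing the lengths of the data points we can thus make the default starting point equal to any matrix near $I$. This does not change $L$.
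\end{Remark}

\section{Larger search spaces and extrapolation}
\label{sec:barrier}

In this section we consider Setting~0 and two ways of strengthening PN.

\paragraph{Algorithm PN$_s$.}
At the candidate $\Sigma=BB^\top$, start with $\VV_0:=\{0\}$ and $D_0:=0$. For $j=1,\dots,s$ compute the residual $G_j:=G_B+H_BD_{j-1}$. Choose any subspace $\mathbb{U}_j$ of $\WW$ which contains $G_j$ and whose elements commute with $G_j$. Let $D_j$ minimize \eqref{eq:model} over
\[
 \VV_j:=\VV_{j-1}+H_B\VV_{j-1}+\mathbb{U}_j .
\]
The new candidate is $\PN_s(\Sigma):=B\exp(D_s)B^\top$.

For $s=1$ and $\mathbb{U}_1=\DD_U$ this is the partial Newton step. In general the method retains the diagonal matrices of $s$ eigenbases, together with their images under powers of the Hessian.

\paragraph{Extrapolation.}
An \emph{extrapolation scheme with bound $b$} chooses $\Sigma_{k+1}$ as an affine combination of the matrices $\Sigma_j$, $\FP(\Sigma_j)$ and $\PN(\Sigma_j)$, $0\le j\le k$, with coefficients in $[-b,b]$. The coefficients may depend on everything, including the solution. This covers momentum and Anderson-type acceleration with bounded coefficients.

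\medskip
The benchmark for both is
\[
 \tau_s(r):=1/T_s(2/r-1),
\]
where $T_s$ is the Chebyshev polynomial of degree $s$. Note that $\tau_1(r)=r/(2-r)$, and $\tau_s(r)^{1/s}\to(1-\sqrt{1-r})/(1+\sqrt{1-r})$ as $s\to\infty$.

\begin{Theorem}\label{thm:barrier}
Consider Setting~0, and let $\bar r\in(0,1)$, $s\ge1$ and $\varepsilon>0$.

\noindent
(a) Let $r(Q)\le\bar r$. As the starting point tends to $I$, one step of PN$_s$ multiplies $e$ by at most $\tau_s(\bar r)+o(1)$. The same holds for $s$ steps of an extrapolation scheme with bound $1/(1-\bar r)$ which uses only FP.

\smallskip\noindent
Conversely, there are a dimension $q$, a sample $Q$ with $r(Q)<\bar r$ and minimizer $I$, and a nonzero matrix $E\in\WW$ with the following properties.

\noindent
(b) For each $b$ and all sufficiently small $t>0$, every extrapolation scheme with bound $b$ which starts at $\Sigma_0=\exp(tE)$ satisfies
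\[
 e(\Sigma_s)\ \ge\ (\tau_s(\bar r)-\varepsilon)\,e(\Sigma_0).
\]

\noindent
(c) For all sufficiently small $t>0$ there is a sample $Q^{(t)}$ with the same support as $Q$, with $r(Q^{(t)})<\bar r$ and with minimizer $\exp(-tE+O(t^2))$, for which every version of PN$_s$ satisfies
\[
 e(\PN_s(I))\ \ge\ (\tau_s(\bar r)-\varepsilon)\,e(I).
\]
\end{Theorem}

For illustration, let $r=0.99$. A reduction of the error by $10^{-7}$ takes $1604$ steps at the factor $r$ and $806$ steps at the factor $r/(2-r)$. The first $s$ with $\tau_s(r)\le10^{-7}$ is $84$. So the local worst-case guarantee can be improved considerably, but within these two classes the improvement owes nothing to the eigenbases.

The dimension in Theorem~\ref{thm:barrier} depends on $s$, $\bar r$ and $\varepsilon$, and we have not tried to keep it small. It must grow with $s$, since PN$_s$ is the full Newton step once $s\ge\dim\WW$. The samples come from the next result. It embeds an arbitrary spectrum into the Hessian in such a way that eigenvectors of the gradient are of no use.

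\begin{Theorem}\label{thm:embed}
Let $0<\lambda_o<\lambda_1\le\dots\le\lambda_m<1$. There are a dimension $q$, a sample $Q$ in Setting~0 with minimizer $I$, and orthonormal matrices $A_1,\dots,A_m\in\WW$ with span $\Sp$ such that:

\noindent
(i) $HA_j=\lambda_jA_j$ for all $j$, and all eigenvalues of $H$ on $\WW$ exceed $\lambda_o$.

\noindent
(ii) If $S\in\Sp\setminus\{0\}$, then every $D\in\WW$ which commutes with $S$ lies in $\R S+\Sp^\perp$.

\noindent
(iii) For each $S\in\Sp$ there is a signed measure $\Delta$ on the support of $Q$ such that, for small $t$, $Q+t\Delta$ is a sample in Setting~0 whose gradient at $B=I$ is $tS$ and whose Hessian at $B=I$ coincides with $H$ on $\Sp$.
\end{Theorem}

The data points are built from coherent states, and identity \eqref{eq:berezin} below is classical in Berezin's quantization~\cite{Ber}. A link between the Berezin transform and the linearization of a complex version of FP appears in Ioos et al.~\cite{IKPS}.

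\section{Proofs}
\label{sec:proofs}

In Setting~0, $L$ is scale invariant and both algorithms commute with scaling. Hence we may write candidates as $\Sigma=\exp(E)$ with $E\in\WW$, and we take $B=\exp(E/2)$. Let $\Pi_U$ be the projection of $\WW$ onto $\DD_U$ which is orthogonal with respect to $\|\cdot\|_H$.

\begin{Lemma}\label{lem:lin}
As $E\to0$, uniformly in the choice of $U$,
\begin{align*}
 G_B&=HE+o(\|E\|), & \sqrt2\,e(\Sigma)&=\|E\|_H+o(\|E\|),\\
 \log\FP(\Sigma)&=E-HE+o(\|E\|), & \log\PN(\Sigma)&=E-\Pi_UE+o(\|E\|).
\end{align*}
For $\rho=\rho_\nu$ these remainders are $O(\|E\|^2)$. The minimum of $\sqrt2\,e$ over the search set is $\|E-\Pi_UE\|_H+o(\|E\|)$.
\end{Lemma}

\begin{proof}[\bf Proof]
Since $Q$ has finite support, $L$ is twice continuously differentiable, and it is smooth if $\rho=\rho_\nu$. The first three formulae are Taylor expansions.

The minimizer $D$ of \eqref{eq:model} over $\DD_U$ is characterized by $G_B+H_BD\perp\DD_U$, while $HE-H\Pi_UE\perp\DD_U$. Since $H_B\to H$, we get $D=-\Pi_UE+o(\|E\|)$. For $\rho_\nu$ the remainder is $O(\|E\|^2)$, because $H_B=H+O(\|E\|)$. The change of $L$ is
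\[
 \langle G_B,D\rangle+\tfrac12\langle D,H_BD\rangle+o(\|D\|^2)
 =\bigl(\tfrac12+o(1)\bigr)\langle G_B,D\rangle ,
\]
so the step is accepted. Finally, $\log(B\exp(D)B)=E+D+O(\|E\|^2)$.

Convexity along lines through $0$ gives $e(\exp A)^2\ge c_o\min(\|A\|^2,\|A\|)$ on $\WW$ for some $c_o>0$. So a point $\Sigma'=B\exp(D')B$ of the search set with $e(\Sigma')\le e(\Sigma)$ has $D'=O(\|E\|)$. Then $\sqrt2\,e(\Sigma')=\|E+D'\|_H+o(\|E\|)$, which proves the last claim.
\end{proof}

For an orthogonal matrix $U$ let $\DD_U^o:=\DD_U\cap\WW_o$, and let $\mathbb N_U$ be the space of symmetric matrices $N$ such that $U^\top NU$ has zero diagonal. Then $\WW_o$ is the orthogonal sum of $\DD_U^o$ and $\mathbb N_U$. Let $R_U$ be the operator on $\WW_o$ which fixes $\DD_U^o$ and changes the sign on $\mathbb N_U$. The next lemma uses the relation between angles and condition numbers which is familiar from multilevel methods, see \cite{EV}.

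\begin{Lemma}\label{lem:formula}
We have
\[
 \frac{1+\gamma}{1-\gamma}
 =\max_U\ \max_{A\in\WW_o\setminus\{0\}}\frac{\|R_UA\|_{H_o}^2}{\|A\|_{H_o}^2},
\]
and the last assertion of Theorem~\ref{thm:every} holds.
\end{Lemma}

\begin{proof}[\bf Proof]
Let $\gamma_U$ be the maximum of $\|E-\Pi_UE\|_H/\|E\|_H$ over all $E\in\WW\setminus\{0\}$ with $HE\in\DD_U^o$. We first show that $\gamma=\sup_U\gamma_U$.

Consider scaled candidates $\exp(E_n)\to I$ with eigenbases $U_n$. Along a subsequence, $E_n/\|E_n\|\to E$ and $U_n\to U$. By Lemma~\ref{lem:lin}, $HE\in\DD_U^o$, and the error ratios converge to $\|E-\Pi_UE\|_H/\|E\|_H\le\gamma_U$.

Conversely, let $G\in\DD_U^o$ have distinct eigenvalues. By the inverse function theorem there are $E_t=tH^{-1}G+o(t)$ whose gradient is exactly $tG$. These candidates are scaled, and their search space is necessarily $\DD_U$. Such $G$ are dense in $\DD_U^o$, so $\gamma\ge\gamma_U$. By Lemma~\ref{lem:lin}, both arguments apply equally to exact minimization over the search set. This proves the last assertion of Theorem~\ref{thm:every}.

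Now let $G=HE\in\DD_U^o$, and let $E_o$ be the traceless part of $E$. Since $\langle I,HE\rangle=0$, we have $G=H_oE_o$ and $\|E\|_H=\|E_o\|_{H_o}$. Also, $\|E-\Pi_UE\|_H$ is the $H_o$-distance from $E_o$ to $\DD_U^o$. With $M:=H_o^{-1}$, the $H_o$-orthogonal complement of $\DD_U^o$ is $M\mathbb N_U$. Hence
\[
 \gamma_U=\max\Bigl\{\frac{\langle G,MN\rangle}{\|G\|_M\|N\|_M}:\
 0\ne G\in\DD_U^o,\ 0\ne N\in\mathbb N_U\Bigr\}.
\]
Expanding the squares shows that $\|G+N\|_M^2/\|G-N\|_M^2\le(1+\gamma_U)/(1-\gamma_U)$, with equality for a maximizing pair with $\|G\|_M=\|N\|_M$. So $(1+\gamma_U)/(1-\gamma_U)$ is the squared operator norm of $M^{1/2}R_UM^{-1/2}$. The adjoint $H_o^{1/2}R_UH_o^{-1/2}$ has the same norm, and this norm is continuous in $U$.
\end{proof}

By a \emph{reflection} we mean any symmetric orthogonal matrix.

\begin{Lemma}\label{lem:reflect}
For every $A\in\WW_o$ and every reflection $V$ there is an orthogonal matrix $U$ with $R_UA=VAV$.
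\end{Lemma}

\begin{proof}[\bf Proof]
Put $D:=(A+VAV)/2$ and $N:=(A-VAV)/2$. Then $D$ commutes with $V$, and $VNV=-N$. Let the columns $u_i$ of $U$ be common eigenvectors of $D$ and $V$. Since $Vu_i=\pm u_i$,
\[
 u_i^\top Nu_i=u_i^\top VNVu_i=-u_i^\top Nu_i .
\]
Thus $D\in\DD_U^o$, $N\in\mathbb N_U$ and $R_UA=D-N=VAV$.
\end{proof}

\begin{Lemma}\label{lem:average}
Let $V=WJW^\top$, where $W$ is uniformly distributed on the orthogonal group and $J$ is a fixed reflection with trace $t\in\{0,1\}$. Let $\sum_ic_iu_iu_i^\top=I$ with unit vectors $u_i$ and $c_i\ge0$. Then
\[
 \Ex\sum_ic_i\,(u_i^\top VAVu_i)^2\ \le\ \frac2q\,\|A\|^2\qquad\text{for all }A\in\WW_o .
\]
\end{Lemma}

\begin{proof}[\bf Proof]
Let $\|A\|=1$ and $f(u):=(u^\top Au)^2$. Note that $\sum_ic_if(u_i)\le\sum_ic_i\|Au_i\|^2=1$. Applied to $VAV$, this settles the case $q=2$, so let $q\ge3$.

On the unit sphere, $f=f_0+f_2+f_4$ with spherical harmonics $f_k$ of degree $k$, and $f_0=2/(q(q+2))$. For fixed $u$, the law of $Vu$ is invariant under orthogonal maps fixing $u$, and the law of $\alpha:=u^\top Vu$ does not depend on $u$. The Funk--Hecke formula \cite{Mueller} therefore gives $\Ex f_k(Vu)=\mu_kf_k(u)$. Here $\mu_k=\Ex P_k(\alpha)$ with the Gegenbauer polynomial $P_k$ for the sphere in $\R^q$, normalized by $P_k(1)=1$. In particular,
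\[
 \mu_4=\frac{(q+2)(q+4)\Ex\alpha^4-6(q+2)\Ex\alpha^2+3}{q^2-1}.
\]
For a standard Gaussian vector $z$, the ratio $z^\top Jz/\|z\|^2$ is distributed as $\alpha$ and independent of $\|z\|$. The first four cumulants of $z^\top Jz$ are $t,2q,8t,48q$. Hence
\[
 \Ex\alpha^2=\frac{t^2+2q}{q(q+2)},\qquad
 \Ex\alpha^4=\frac{t^4+(12q+32)t^2+12q(q+4)}{q(q+2)(q+4)(q+6)},
\]
and
\[
 \mu_4=\frac{t^4+(6q-4)t^2+3q(q-2)}{q(q+6)(q^2-1)}\ \in\ \Bigl[0,\frac3{q(q+6)}\Bigr].
\]
We have $\sum_ic_i=q$. Since $f_2$ is a quadratic form with trace zero, $\sum_ic_if_2(u_i)=0$. So the expectation in the lemma equals
\[
 \frac2{q+2}+\mu_4\Bigl(\sum_ic_if(u_i)-\frac2{q+2}\Bigr)
 \ \le\ \frac2{q+2}+\frac3{(q+2)(q+6)}\ \le\ \frac2q . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:every}]
Let $\kappa:=(1+\gamma)/(1-\gamma)$. Since $R_U$ preserves $\|\cdot\|$, Lemma~\ref{lem:formula} gives $\kappa\le\Lambda/\lambda$. Together with Lemma~\ref{lem:reflect} it also gives
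\begin{equation}\label{eq:key}
 \|VAV\|_{H_o}^2\ \le\ \kappa\,\|A\|_{H_o}^2\qquad\text{for all }A\in\WW_o\text{ and all reflections }V .
\end{equation}

Let $x_i$ be the nonzero support points of $Q$. Put $u_i:=x_i/\|x_i\|$ and $c_i:=Q(\{x_i\})\,\|x_i\|^2\rho'(\|x_i\|^2)$. Then $\sum_ic_iu_iu_i^\top=\Psi_I=I$. In both settings $-s\rho''(s)\le\rho'(s)$, so
\[
 \|A\|_H^2\ \ge\ \|A\|^2-\sum_ic_i(u_i^\top Au_i)^2 .
\]
In Setting~1 we also have, for $A\in\WW_o$,
\[
 \|A\|_H^2-\|A\|_{H_o}^2=\langle HI,A\rangle^2/\|I\|_H^2=\langle X,A\rangle^2
\]
with some $X\in\WW_o$. The left side is at most $\|A\|^2$, so $\|X\|\le1$. With an orthonormal eigenbasis $(v_i)$ of $X$, the Cauchy--Schwarz inequality yields $\langle X,A\rangle^2\le\sum_i(v_i^\top Av_i)^2$. Applying Lemma~\ref{lem:average} once in Setting~0 and twice in Setting~1, we obtain
\[
 \Ex\|VAV\|_{H_o}^2\ \ge\ (1-c/q)\,\|A\|^2 .
\]
For an eigenvector $A$ of $H_o$ with eigenvalue $\lambda$, \eqref{eq:key} now gives $\kappa\lambda\ge1-c/q$.

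Every orthogonal matrix $W$ is a product of two reflections, as one sees from its block diagonal normal form. So \eqref{eq:key} implies
\[
 \kappa^{-2}\|A\|_{H_o}^2\ \le\ \|WAW^\top\|_{H_o}^2\ \le\ \kappa^2\|A\|_{H_o}^2 .
\]
The average of the middle term over $W$ is a conjugation invariant quadratic form on $\WW_o$. Hence it equals $h\|A\|^2$ for some $h$. Thus $\kappa^{-2}\Lambda\le h\le\kappa^2\lambda$, which completes the proof of \eqref{eq:main}.

If $r>c/q$, then \eqref{eq:main} yields
\[
 \gamma\ \ge\ \frac{r-c/q}{2-r-c/q}\ \ge\ \frac r{2-r}-\frac cq ,
\]
and otherwise the right side is nonpositive. Finally, $\gamma=\tanh(\frac12\log\kappa)$ and $\gamma_o=\tanh(\frac12\log(\Lambda/\lambda))$. Concavity of $\tanh$ on $[0,\infty)$ gives $\gamma_o/4\le\gamma\le\gamma_o$.
\end{proof}

For a finite signed measure $Q$ on $\R^q\setminus\{0\}$, define an operator on symmetric matrices by
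\[
 K_QA:=q\int(u^\top Au)\,uu^\top\,Q(dx),\qquad u:=x/\|x\| .
\]
In Setting~0, $\Psi_I=K_QI$, and $H=1-K_Q$ for a standardized sample. For the uniform distribution on the sphere, $K_Q=2/(q+2)$ on $\WW_o$.

\begin{proof}[\bf Proof of Corollary~\ref{cor:ell}]
(a) For a standardized sample, $K_Q$ has trace $q-1$ on $\WW_o$. So its mean eigenvalue there is $2/(q+2)$. By Theorem~\ref{thm:every}, $\gamma=0$ holds exactly when $K_Q$ is scalar on $\WW_o$. Since $K_QI=I$, this means that $K_Q$ is the operator of the uniform distribution. The entries of $K_Q/q$ are the fourth moments of $u$.

(b) We may assume that the observations $u_i$ are uniform on the sphere. By Tyler~\cite{Tyler}, the estimator with determinant one is $\exp(E_n)$ with $E_n=O_p(n^{-1/2})$. Expanding its estimating equation gives
\[
 E_n=\frac{q+2}n\sum_{i=1}^n(u_iu_i^\top-I/q)+o_p(n^{-1/2}).
\]
Let $K_n$ be the operator of the standardized sample, restricted to $\WW_o$. By Taylor expansion in $E_n$, the law of large numbers and the central limit theorem, $\sqrt n\,(K_n-2/(q+2))$ converges in law to a centered Gaussian self-adjoint operator $Z$ with trace zero. The variance of $\langle A,ZA\rangle$ is that of $q(u^\top Au)^2$ plus a quadratic polynomial in $u$. For $A=\diag(1,-1,0,\dots,0)$ this variance is positive, because on the unit circle of the first two coordinates $(u^\top Au)^2=\cos^2(2\phi)$ is not a quadratic polynomial. Hence $Z\ne0$ almost surely. It follows that $\sqrt n\,(\Lambda-\lambda)$ converges in law to an almost surely positive variable, while $\Lambda+\lambda\to2q/(q+2)$ in probability. Now use $\gamma_o/4\le\gamma\le\gamma_o$.
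\end{proof}

\begin{Lemma}\label{lem:admissible}
Let $Q$ be a sample on the sphere of radius $\sqrt q$ such that $K_QI=I$ and all eigenvalues of $K_Q$ on $\WW_o$ are less than one. Then for each $\rho_\nu$, $\nu\ge0$, the assumptions of Section~\ref{sec:setting} hold, $I$ is a minimizer, and $H=1-\beta K_Q$ with $\beta=q/(q+\nu)$. For $\nu=0$ the radius is irrelevant.
\end{Lemma}

\begin{proof}[\bf Proof]
Let $P$ be the orthogonal projection onto a subspace $\VV$ with $0<\dim\VV<q$. Then
\[
 qQ(\VV)\ \le\ \langle P,K_QP\rangle\ <\ \|P\|^2\ =\ \dim\VV .
\]
This implies the condition on $Q$ in either setting. The remaining claims follow from $\rho_\nu'(q)=1$ and $\rho_\nu''(q)=-1/(q+\nu)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:zigzag}]
\emph{The spectrum.} Direct calculation gives $K_QI=I$ and
\[
 \langle A,K_QA\rangle=\sum_iA_{ii}^2-\sum_{i<j}w_{ij}(A_{ii}-A_{jj})^2+4\sum_{i<j}w_{ij}A_{ij}^2 .
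\]
So $A_1:=(b_1b_1^\top-b_2b_2^\top)/\sqrt2$ and $A_2:=(b_1b_2^\top+b_2b_1^\top)/\sqrt2$ are eigenvectors of $K_Q$, with eigenvalues $1-(q-2)w-2w_o$ and $2w_o$. The other eigenvalues on $\WW_o$ are $1-qw$ and $2w$. They lie strictly between these two, because $w_o<w$ and $qw+2w_o<1$. Lemma~\ref{lem:admissible} applies. Since $I$ is an eigenvector of $H$, we have $H_o=H$ on $\WW_o$, and the formulae for $r$ and $\Lambda$ follow.

\emph{One step.} Let $\Sp:=\spn(A_1,A_2)$. Write $HE=S+F$ with $S=xA_1+yA_2$ and $F\perp\Sp$, and put
\[
 \sigma:=\|S\|,\qquad f:=\|F\|_{H^{-1}}/\sigma,\qquad z:=\bigl|\log|x/y|\bigr| .
\]
Suppose that $xy\ne0$ and that these three numbers are small. By Lemma~\ref{lem:lin}, $G_B=S+F+O(\sigma^2)$. Hence $G_B$ has two eigenvalues close to $\pm\sigma/\sqrt2$, with eigenvectors $u_1,u_2$, and its other eigenvalues are $O(\sigma(\sigma+f))$. For $i\ge3$ it follows that $Su_i=O(\sigma(\sigma+f))$. So the first two coordinates of $u_i$ are $O(\sigma+f)$.

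We have $\DD_U=\R G_B\oplus\DD'$, where $\DD'$ consists of the matrices $aI+\sum_{i\ge3}a_iu_iu_i^\top$ in $\WW$. The component of $D\in\DD'$ in $\Sp$ is $O((\sigma+f)^2\|D\|)$. Let $\DD''$ be the projection of $\DD'$ onto $\Sp^\perp$. The angle between $S+F$ and $\Sp^\perp$ is bounded away from zero. Therefore replacing $\DD_U$ with $\R(S+F)\oplus\DD''$ changes $\Pi_U$ by $O(\sigma+f^2)$.

Let $P''$ be the $H$-orthogonal projection of $\Sp^\perp$ with kernel $\DD''$. Up to $O(\sigma(\sigma+f^2))$, the logarithm of the next iterate is
\[
 H^{-1}S-tS+P''(H^{-1}F-tF),
\]
where $t$ minimizes the $H$-norm of this matrix. The parts in $\Sp$ and $\Sp^\perp$ are $H$-orthogonal, so
\[
 t=t_o+O(f^2),\qquad t_o:=\frac{x^2+y^2}{\lambda x^2+\Lambda y^2}=\frac2{\lambda+\Lambda}+O(z).
\]
Let $m(t)$ be the maximum of $|1-t\mu|$ over the eigenvalues $\mu$ of $H$ on $\WW_o\cap\Sp^\perp$. In Setting~1, the remaining eigenvector $I$ lies in $\DD''$ and is removed by $P''$. Marking the quantities of the next iterate with $+$, we get
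\begin{align*}
 S^+&=\frac{(\Lambda-\lambda)\,xy}{\lambda x^2+\Lambda y^2}\,(yA_1-xA_2)+O(\sigma(\sigma+f^2)),\\
 \|F^+\|_{H^{-1}}&\le m(t_o)f\sigma+O(\sigma(\sigma+f^2)).
\end{align*}

\emph{Iteration.} The first formula gives $\sigma^+/\sigma=\gamma_o+O(\sigma+f+z)$. Moreover $m(2/(\lambda+\Lambda))<\gamma_o$, because all $\mu$ lie strictly between $\lambda$ and $\Lambda$. Hence there are $\delta>0$, $\vartheta<1$ and $C$, independent of the choice of $U$, such that $\sigma+f+z\le\delta$ implies
\[
 0<\sigma^+\le\vartheta\sigma,\qquad f^+\le\vartheta f+C\sigma,\qquad z^+\le z+C(\sigma+f).
\]
As long as these inequalities apply, $\sigma_k\le\vartheta^k\sigma_0$ and $f_k\le\vartheta^kf_0+Ck\vartheta^{k-1}\sigma_0$. Both bounds are summable, so $\sigma_k+f_k+z_k\le C'(\sigma_0+f_0+z_0)$ with a constant $C'\ge1$. By induction this holds for all $k$ if $\sigma_0+f_0+z_0<\delta'\le\delta/C'$. Finally,
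\[
 e(\Sigma_k)^2=\tfrac14\sigma_k^2\,(\lambda^{-1}+\Lambda^{-1})\bigl(1+O(\sigma_k+f_k+z_k)\bigr).
\]
So all error ratios equal $\gamma_o+O(\delta')$. The condition $\sigma_0+f_0+z_0<\delta'$ defines an open set with $I$ in its closure, and it remains to choose $\delta'$ small.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:embed}]
\emph{Coherent states.} Let $\ell$ be a large integer. Let $\mathcal H$ be the space of symmetric tensors in $(\C^{m+1})^{\otimes\ell}$, with dimension $d_\ell=\binom{\ell+m}m$ and orthogonal projection $P_\ell$. For a Hermitian matrix $a$ on $\C^{m+1}$, let $\hat a$ be the restriction to $\mathcal H$ of $\ell^{-1}\sum_{i=1}^\ell a^{(i)}$, where $a^{(i)}$ acts on the $i$-th factor. Let $z$ be uniform on the unit sphere of $\C^{m+1}$, and let $p_z$ be the projection onto $z^{\otimes\ell}$. Then $\tr(\hat ap_z)=z^*az$, and $\Ex p_z=P_\ell/d_\ell$ by Schur's lemma. Moreover, on $\mathcal H$,
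\begin{equation}\label{eq:berezin}
 d_\ell\,\Ex\bigl[(z^*az)\,p_z\bigr]=\theta\,\hat a\quad\text{if }\tr a=0,
 \qquad\theta:=\frac\ell{\ell+m+1}.
\end{equation}
To see this, write
\[
 \Ex(zz^*)^{\otimes(\ell+1)}=\frac{P_{\ell+1}}{d_{\ell+1}}
 =\frac1{(\ell+m+1)\,d_\ell}\Bigl(1+\sum_{i=1}^\ell\pi_i\Bigr)(P_\ell\otimes I),
\]
where $\pi_i$ exchanges the factors $i$ and $\ell+1$. Then multiply by $a^{(\ell+1)}$ and take the trace over the last factor.

\emph{The space $\Sp$.} We identify $\mathcal H\otimes\C^2$, equipped with the real part of its inner product, with $\R^q$, where $q=4d_\ell$. Hermitian operators become symmetric matrices. With the standard basis $b_0,\dots,b_m$ of $\C^{m+1}$, put
\[
 a_j:=b_0b_j^\top+b_jb_0^\top,\qquad \tilde A_j:=\hat a_j\otimes I,\qquad
 S(\xi):=\sum_{j=1}^m\xi_j\tilde A_j\quad(\xi\in\R^m).
\]
An orthogonal map $O$ of $\R^m$ acts on $\C^{m+1}$, fixing $b_0$. It thus induces an orthogonal map $\tilde O$ of $\R^q$, and $\tilde OS(\xi)\tilde O^\top=S(O\xi)$. Consequently $\tr S(\xi)=0$ and $\|S(\xi)\|=\|\xi\|\,\|\tilde A_1\|$. So the matrices $A_j:=\tilde A_j/\|\tilde A_1\|$ are orthonormal.

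Let $\xi\ne0$ and $\xi'\perp\xi$. Differentiating along rotations in the plane of $\xi$ and $\xi'$ shows that $S(\xi')=\Omega S(\xi)-S(\xi)\Omega$ for some matrix $\Omega$. If $D$ commutes with $S(\xi)$, this implies $\langle D,S(\xi')\rangle=0$. This proves (ii).

\emph{The sample.} For $k=1,\dots,m$ let $J_k$ change the signs of the coordinates $k+1,\dots,m$ of $\C^{m+1}$. Let $o_1,o_2$ be the columns of a uniformly distributed unitary $2\times2$ matrix, independent of $z$. Let $Q_k$ be the law of the unit vector
\[
 u:=\bigl(z^{\otimes\ell}\otimes o_1+(J_kz)^{\otimes\ell}\otimes o_2\bigr)/\sqrt2 .
\]
We have $J_ka_jJ_k=a_j$ for $j\le k$ and $J_ka_jJ_k=-a_j$ for $j>k$. In real notation this gives
\[
 u^\top\tilde A_ju=1_{[j\le k]}\,z^*a_jz .
\]
Given $z$, the law of $u$ is invariant under multiplication by $\sqrt{-1}$. So its real matrix of second moments is half the complex one:
\[
 \Ex(uu^\top\mid z)=\tfrac18\,(p_z+p_{J_kz})\otimes I .
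\]
Since $J_kz$ has the same law as $z$, these formulae and \eqref{eq:berezin} yield
\[
 K_{Q_k}I=I,\qquad K_{Q_k}A_j=1_{[j\le k]}\,\theta A_j .
\]
The first identity and $(u^\top Au)^2\le\|Au\|^2$ show that $1-K_{Q_k}$ is positive semidefinite.

Let $Q_0$ be the uniform distribution on the sphere. By Carath\'eodory's theorem we may replace $Q_0,\dots,Q_m$ with finitely supported distributions having the same fourth moments. Averaging $Q_0$ with finitely many rotated copies, we may also assume that no nonzero quartic form vanishes on its support.

Put $Q:=\sum_{k=0}^mw_kQ_k$, where
\[
 w_0:=\frac{\theta-1+\lambda_1}{\theta-2/(q+2)},\qquad
 w_k:=\frac{\lambda_{k+1}-\lambda_k}\theta\quad(0<k<m),
\]
and $w_m$ makes the total weight one. As $\ell\to\infty$, $w_0\to\lambda_1$ and $w_m\to1-\lambda_m$. So all weights are nonnegative for large $\ell$. By construction,
\[
 K_QA_j=\Bigl(\frac{2w_0}{q+2}+\theta\sum_{k\ge j}w_k\Bigr)A_j=(1-\lambda_j)A_j .
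\]
All eigenvalues of $1-K_Q$ on $\WW$ are at least $w_0\,q/(q+2)$, which exceeds $\lambda_o$ for large $\ell$. Now Lemma~\ref{lem:admissible} gives (i).

\emph{The perturbation.} Put $A_0:=I/\sqrt q$, and let $\omega$ be the largest spectral norm of $A_0,\dots,A_m$. The matrix $\hat a_1$ has spectral norm one, and its eigenvalues include $(2i-\ell)/\ell$ for $0\le i\le\ell$. So $\omega\to0$ as $\ell\to\infty$, and we may assume that $4(m+1)\omega^2<1$.

Given $S\in\Sp$, consider the self-adjoint operator $\mathcal TA:=-(SA+AS)/2$. We claim that for symmetric matrices $\Gamma_0,\dots,\Gamma_m$,
\begin{equation}\label{eq:syzygy}
 \sum_{j=0}^m(x^\top A_jx)(x^\top\Gamma_jx)\equiv0
 \quad\text{implies}\quad
 \sum_{j=0}^m\langle\mathcal TA_j,\Gamma_j\rangle=0 .
\end{equation}
Neither sum changes if $\Gamma_j$ is replaced with $\Gamma_j-\sum_ic_{ij}A_i$ for an antisymmetric matrix $(c_{ij})$. So we may assume that $\langle A_i,\Gamma_j\rangle$ is symmetric in $i$ and $j$. Applying the differential operator $\sum_{k,l}(A_i)_{kl}\,\partial_k\partial_l$ to the vanishing quartic form gives
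\[
 \Gamma_i+\sum_j\langle A_i,\Gamma_j\rangle A_j+2\sum_j(\Gamma_jA_iA_j+A_jA_i\Gamma_j)=0 .
\]
We take the inner product with $\Gamma_i$ and sum over $i$. This yields
\[
 \sum_i\|\Gamma_i\|^2+\sum_{i,j}\langle A_i,\Gamma_j\rangle^2
 \ \le\ 4\omega^2\Bigl(\sum_i\|\Gamma_i\|\Bigr)^2
 \ \le\ 4(m+1)\,\omega^2\sum_i\|\Gamma_i\|^2 .
\]
Hence all $\Gamma_i$ vanish, and \eqref{eq:syzygy} follows.

Thus the second sum in \eqref{eq:syzygy} is a well-defined linear functional of the quartic form in the first. The evaluations at the support points of $Q$ span all linear functionals on quartic forms. So there is a signed measure $\Delta$ on this support with $K_\Delta A_j=\mathcal TA_j$ for $0\le j\le m$. In particular $K_\Delta I=-S$, and taking traces shows that $\Delta$ has total mass zero. For small $t$, the measure $Q+t\Delta$ is therefore a sample. It belongs to Setting~0, since on a fixed support this amounts to finitely many strict inequalities. Its matrix $\Psi_I$ is $I-tS$, and its Hessian at $I$ maps $A\in\Sp$ to
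\[
 A+t\,\mathcal TA-K_QA-tK_\Delta A=HA .
\]
This proves (iii).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:barrier}]
Let $\mathcal P_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$.

(a) The Chebyshev polynomial for $[1-\bar r,1]$, normalized to lie in $\mathcal P_s$, has the form $p(x)=\prod_{i=1}^s(1-x/x_i)$ with all $x_i$ in that interval. There $|p|\le\tau_s(\bar r)$. The space $\VV_s$ contains $(p(H_B)-1)H_B^{-1}G_B$, and $D_s$ minimizes $\|D+H_B^{-1}G_B\|_{H_B}$ over $\VV_s$. Since $H_B\to H$ and $H_B^{-1}G_B=E+o(\|E\|)$ for a starting point $\exp(E)$, the first claim follows. For the second one, take
\[
 \Sigma_i:=(1-1/x_i)\,\Sigma_{i-1}+\FP(\Sigma_{i-1})/x_i .
\]
By Lemma~\ref{lem:lin}, $\Sigma_s=I+p(H)E+o(\|E\|)$.

\emph{Choice of $Q$ and $E$.} This is the classical extremal configuration, see \cite{Green}. Choose $[\lambda_1,\lambda_{s+1}]\subset(1-\bar r,1)$ such that
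\[
 \tau:=1\big/T_s\Bigl(\frac{\lambda_{s+1}+\lambda_1}{\lambda_{s+1}-\lambda_1}\Bigr)\ >\ \tau_s(\bar r)-\varepsilon .
\]
Let $\lambda_1<\dots<\lambda_{s+1}$ be the extremal points of the Chebyshev polynomial of degree $s$ for this interval. Apply Theorem~\ref{thm:embed} with $m=s+1$ and $\lambda_o=1-\bar r$.

Let $l_j$ be the Lagrange basis polynomials for these nodes. The numbers $l_j(0)$ alternate in sign, so interpolating the Chebyshev polynomial gives $\sum_j|l_j(0)|=1/\tau$. Put $E:=\sum_j(|l_j(0)|/\lambda_j)^{1/2}A_j$, so that $\|E\|_H^2=1/\tau$. For $p\in\mathcal P_s$ we have $1=\sum_jl_j(0)p(\lambda_j)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cheb}
 \|p(H)E\|_H^2=\sum_j|l_j(0)|\,p(\lambda_j)^2\ \ge\ \tau\ =\ \tau^2\|E\|_H^2 .
\end{equation}

(b) Suppose that the claim fails along a sequence $t\to0$. Passing to a subsequence, we may assume that all coefficients and all eigenbases in the first $s$ steps converge. We show by induction that $\Sigma_k=I+tE_k+o(t)$ with $E_k=p_k(H)E$ and $p_k\in\mathcal P_k$.

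Suppose this holds up to some $k<s$. Then $E_k\in\Sp\setminus\{0\}$ by \eqref{eq:cheb}. Lemma~\ref{lem:lin} gives
\[
 \FP(\Sigma_k)=I+t(E_k-HE_k)+o(t),\qquad
 \PN(\Sigma_k)=I+t(E_k-\Pi_UE_k)+o(t),
\]
where the limiting basis $U$ diagonalizes $HE_k\in\Sp$. By Theorem~\ref{thm:embed}(ii), $\DD_U$ is the sum of $\R HE_k$ and a subspace of $\Sp^\perp$. Since $\Sp$ and $\Sp^\perp$ are $H$-orthogonal, $\Pi_UE_k$ is a multiple of $HE_k$. The set $\mathcal P_{k+1}$ is closed under affine combinations, which completes the induction. Thus
\[
 \frac{e(\Sigma_s)}{e(\Sigma_0)}\ \to\ \frac{\|p_s(H)E\|_H}{\|E\|_H}\ \ge\ \tau ,
\]
a contradiction.

(c) Let $Q^{(t)}:=Q+t\Delta$ as in Theorem~\ref{thm:embed}(iii), with $S=HE$. By the implicit function theorem its minimizer is $\exp(-tE+O(t^2))$. Hence $r(Q^{(t)})\to r(Q)<\bar r$, and for fixed $A\in\WW$ the error function of $Q^{(t)}$ satisfies
\begin{equation}\label{eq:quad}
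 2\,e(\exp(tA))^2=t^2\|E+A\|_H^2+O(t^3).
\end{equation}
At $B=I$ the gradient is $tHE$. The Hessian there is self-adjoint and equals $H$ on $\Sp$, so it leaves $\Sp^\perp$ invariant.

Let $\mathbb K_j:=\spn(HE,\dots,H^jE)\subset\Sp$. We claim that for $j\le s$, the space $\VV_j$ is the sum of $\mathbb K_j$ and a subspace of $\Sp^\perp$, and that $D_j\in\mathbb K_j$. This is trivial for $j=0$. If it holds for $j-1$, then $G_j=H(tE+D_{j-1})$ lies in $\mathbb K_j$, and $G_j\ne0$ by \eqref{eq:cheb}. By Theorem~\ref{thm:embed}(ii), $\mathbb U_j=\R G_j\oplus(\mathbb U_j\cap\Sp^\perp)$. This gives the stated form of $\VV_j$. The model \eqref{eq:model} splits along $\Sp\oplus\Sp^\perp$ and has no linear term on $\Sp^\perp$. So $D_j$ is its minimizer over $\mathbb K_j$, which proves the claim.

Consequently $D_s=t(p(H)-1)E$ with a polynomial $p\in\mathcal P_s$ which depends neither on $t$ nor on the choice of the spaces $\mathbb U_j$. The assertion now follows from \eqref{eq:cheb} and \eqref{eq:quad}.
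\end{proof}

\end{document}
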